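# Optimal Dimension-Free Parallel Sampling with Stochastic Zeroth-Order Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zeroth-order samplers draw from a posterior using only loss values. Existing parallel guarantees need a number of evaluations at least linear in the dimension, and the best speedup from $m$ processors has remained open. We determine it, up to logarithms, for high-dimensional posteriors with a Gaussian prior and an average of convex, smooth, Lipschitz losses. Let $\kappa$ bound the curvature, and let $\tau$ bound both its trace and the squared Lipschitz constant. Our sampler reaches total variation error $\varepsilon$ in $(\sqrt\kappa+\tau/m)\,\mathrm{polylog}(\tau/\varepsilon)$ rounds of $m$ single-loss evaluations, whatever the dimension and the number of losses. A matching lower bound holds when $\tau$ is at most the dimension and exceeds $\kappa^{5/2}$ by a logarithmic factor. The method borrows an idea from exact unlearning: when a trajectory is stored as seeds and randomized scalars, a coupling lets us keep one that was computed for slightly wrong inputs. The new ingredient is an identity that generates a Langevin increment from two seeds and one random angle. We also give guarantees for non-Lipschitz losses.

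**Index Terms**—Log-concave sampling, zeroth-order queries, parallel algorithms, total variation stability

## I. Introduction

Sampling from a regularized Gibbs distribution underlies Bayesian learning and the exponential mechanism for private optimization. When the loss is a black box, or backpropagation is too expensive, the sampler must work from function values. This need not bring a dependence on the dimension $d$. For a standard Gaussian prior and convex $G$-Lipschitz losses, Gopi, Lee and Liu [2] sample with $\tilde O(G^2)$ single-loss evaluations. Their algorithm is sequential.

Parallel zeroth-order sampling is less well understood. Grazzi and Zanella [3] obtain a linear speedup for up to $O(\sqrt d)$ processors and identify a bottleneck there. Pozza and Zanella [4] seek a speedup like the linear one known in optimization and obtain a polynomial one. Both works assume exact evaluations of the full potential, and their bounds on total work are at least linear in $d$.

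The difficulty is that accuracy and parallelism favor different updates. Parallel fixed-point iteration works well when each step depends continuously on the state. Metropolis decisions remove the bias of a random-direction step, but they are discontinuous.

Yin, Yao, Dressler, Wang and Tao [1] suggest a way forward in their work on exact unlearning. They store a zeroth-order trajectory as seeds and scalars, and they randomize the scalars. A small change of input then changes each scalar's law only slightly, so a coupling can keep the stored trajectory. An unfinished fixed-point iterate is also a trajectory computed for slightly wrong inputs. We therefore ask:

> *Can randomized seed coefficients give a sampler that uses as few function values as the best sequential method and as few rounds as any parallel method, at no cost in the dimension?*

We show that they can. Our contributions are as follows.

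1. We generate a Gaussian vector centered at a small multiple of an unknown gradient by rotating two seeds through a random angle. The angle depends on subsampled directional derivatives in a Lipschitz way, and the error in law is exponentially small.
2. We use this to build a high-accuracy sampler that makes $\tilde O(\tau)$ evaluations in $\tilde O(\sqrt\kappa)$ rounds.
3. We prove matching lower bounds. In the range given in the abstract, the round complexity with $m$ processors is $\tilde\Theta(\sqrt\kappa+\tau/m)$.
4. Without the Lipschitz assumption, we obtain the same upper bound from a warm start. From a cold start we obtain either optimal work or optimal depth.

## II. Related Work

### A. Zeroth-Order Sampling

Sequential dimension-free guarantees include [2] and the spectral gap bound for the preconditioned Crank–Nicolson chain [5]. Chen et al. [6] give sequential high-accuracy samplers for stochastic oracles. Multi-proposal methods gain only logarithmic factors from parallelism [7]. For condition number $\kappa$, the algorithm of [3] takes $\tilde O(\kappa d/m)$ rounds when $m=O(\sqrt d)$ and the Hessian satisfies a Lipschitz condition. We know of no earlier sampler that combines optimal dimension-free work with a polynomial parallel speedup.

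### B. Gradient-Based Sampling

With gradients, Picard iteration gives depth polylogarithmic in $d$ [8], and [9] gives depth lower bounds. Recent query bounds include $\tilde O(\kappa d^{1/5})$ gradients at high accuracy [10], and $d^{o(1)}$ gradients at constant accuracy and condition number [11], with an extension in [12]. Computing even one gradient from function values takes $d$ evaluations, so these results do not give dimension-free bounds in our model.

### C. Techniques Used Here

The seed representation and the coupling in [1] build on [13] and [14]. Encoding a noisy message by an accepted seed appears in [15], and rotating a Gaussian pair appears in elliptical slice sampling [16]. Our acceptance test adapts path-space rejection with Poisson estimators [17], [6], [18] to function values. The accelerated mixing rate of kinetic Langevin dynamics is due to [19] in $L^2$ and to [20] in entropy. We prove the version we need using the transport-map idea of [20]. Our depth lower bound adapts the constructions of [21], [22], and our work lower bound is similar to one in [2].

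## III. Preliminaries

### A. Parallel Zeroth-Order Sampling

Let $\gamma=\mathcal N(0,I_d)$. The target is
$$\mu(dx)\propto e^{-V(x)}dx,\qquad V(x)=f(x)+\tfrac12|x|^2,\qquad f=\frac1M\sum_{\iota=1}^Mf_\iota .$$
A query $(\iota,x)$ returns the real number $f_\iota(x)$. A round is a batch of queries chosen from earlier answers. We count rounds and queries, and assume exact real arithmetic. An algorithm with $R$ rounds and $Q$ queries runs in at most $R+Q/m$ rounds on $m$ processors.

**Assumption 1 (Curvature).** Each $f_\iota$ is $C^2$ with $0\preceq\nabla^2f_\iota\preceq H$, where $H$ is an unknown matrix with $\|H\|\le\kappa$ and $\operatorname{tr}H\le\tau$. The numbers $1\le\kappa\le\tau$ are known.

This is the effective-rank condition used in zeroth-order optimization [23]. It is in force throughout, together with one of the following conditions. The first implies the second.

- **(L)** $|\nabla f_\iota(x)|^2\le\tau$ for all $\iota,x$.
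- **(G)** $|\nabla f_\iota(x)-\nabla f(x)|^2\le4\tau$ for all $\iota,x$, and $V(0)-\min V\le\tau$.

Write $|y|_H^2=y^\top Hy$. If $0\preceq A\preceq H$, then $|Ay|^2\le\kappa\,y^\top Ay$. Hence
$$|\nabla f_\iota(x)-\nabla f_\iota(y)|\le\sqrt\kappa\,|x-y|_H .\tag{1}$$

### B. Kinetic Langevin Diffusion

A continuous driving path $Y$ with $Y_0=0$ determines a trajectory through the linear system
$$dx_t=p_t\,dt,\qquad dp_t=-(x_t+p_t/2)\,dt+dY_t .\tag{2}$$
The kinetic Langevin diffusion is the case $dY_t=-\nabla f(x_t)\,dt+dB_t$, where $B$ is a standard Brownian motion. Its semigroup $P_t$ preserves $\Pi=\mu\otimes\gamma$.

### C. Total Variation and Coupling

The following is the coupling principle of [14], [1]. We write $\mathrm{TV}$ for total variation distance.

**Lemma 1 (Stepwise coupling).** Let $X_1,\dots,X_N$ be adapted to $(\mathcal F_k)$, and let $\hat K_k$ be the law of $X_k$ given $\mathcal F_{k-1}$. The distance between the law of this sequence and the law generated by kernels $K_k$ is at most $\sum_k\mathbb E\,\mathrm{TV}(\hat K_k,K_k(X_{<k},\cdot))$.

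*Proof.* Scan the sequence and keep $X_k$ with probability $\min\{1,dK_k/d\hat K_k\}$. At the first rejection, draw from the normalized measure $(K_k-\hat K_k)_+$ and generate the rest from the target kernels. The result has the target law. The $k$th summand bounds the probability of a first rejection at step $k$. ∎

## IV. Our Method

The sampler simulates the diffusion in short blocks. It drafts all steps of a block in parallel and then tests the block once. Its parameters are an integer $L$ of logarithmic size and a scale $\Gamma\ge\tau L$. Every directional derivative $\langle\nabla f_\iota(x),z\rangle$ is computed from two queries, by a forward difference with step $e^{-2L}/(1+\kappa|z|^2)$. The error is at most $e^{-2L}$.

### A. Seed-Encoded Gaussian Increments

Let $a_1,\dots,a_M$ be short vectors, accessible only through inner products, with average $\bar a$. We want a sample of $\mathcal N(\bar a,I)$.

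Draw seeds $z,z'\sim\gamma$, a count $n\sim\mathrm{Poisson}(1)$ truncated at $L$, and uniform indices $\iota_1,\dots,\iota_n$, all independently. Form the complex numbers
$$\zeta_j=\langle a_{\iota_j},z\rangle+\mathrm i\,\langle a_{\iota_j},z'\rangle,\tag{3}$$
and project each onto the disk of radius $1/(3L)$. Draw an angle $\phi\in[0,2\pi]$ with density
$$\lambda_\zeta(\phi)=\frac1{2\pi}\operatorname{Re}\prod_{j=1}^n\bigl(1+\zeta_je^{-\mathrm i\phi}\bigr),\tag{4}$$
and return $w=z\cos\phi+z'\sin\phi$.

The product in (4) is a polynomial in $e^{-\mathrm i\phi}$ with constant term one, so it needs no normalization. Ignoring truncation and projection, its real part has mean $e^{\langle\bar a,w\rangle}\cos\langle\bar a,w'\rangle$ over the subsampling, where $w'=-z\sin\phi+z'\cos\phi$. Averaging the cosine over the discarded vector $w'$ gives $e^{-|\bar a|^2/2}$, which is exactly the Gaussian normalizing factor.

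### B. Parallel Drafting

Divide a block of length $h$ into $N$ steps of length $\eta=h/N$. Fix seeds, indices, a uniform variable $U_k$ and a Brownian bridge for each step $k$. An angle vector $\phi$ then defines a driving path. On step $k$ the path moves linearly by $\sqrt\eta\,(z_k\cos\phi_k+z_k'\sin\phi_k)$, and the bridge is added.

One *sweep* solves (2) for this path and updates all angles at once. For step $k$, it forms $\zeta_k$ from (3) with $a_\iota=-\sqrt\eta\,\nabla f_\iota(x_{(k-1)\eta})$, and sets $\phi_k$ to the $U_k$-quantile of $\lambda_{\zeta_k}$. A sweep takes one round. All sweeps reuse the same randomness.

### C. Block Acceptance

A draft freezes the gradient during each step. We remove the resulting bias by rejection. Let $\lfloor t\rfloor$ and $\lceil t\rceil$ be the grid points around $t$. Put $s=e^{-L}$, $t^-=\max\{t-s,\lfloor t\rfloor\}$ and $g_\iota(t)=\nabla f_\iota(x_t)$. For independent uniform $t\in[0,h]$, uniform $\iota,\iota'$ and $z\sim\gamma$, define
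$$\xi=-\frac hs\bigl\langle g_\iota(t)-g_\iota(t^-),Y_{\lceil t\rceil}-Y_t\bigr\rangle-\frac h2\bigl\langle g_\iota(t)-g_\iota(\lfloor t\rfloor),z\bigr\rangle\bigl\langle g_{\iota'}(t)+g_{\iota'}(\lfloor t\rfloor),z\bigr\rangle .\tag{5}$$
Let $W$ be the average of $N$ independent copies of $\xi$, clipped to $[-1,1]$. The test draws $n'\sim\mathrm{Poisson}(2)$, truncated at $L$, and independent copies $W_1,\dots,W_{n'}$. It accepts with probability $\prod_j(1+W_j)/2$.

The test takes one round. Its times can be drawn in advance, so only finitely many jointly Gaussian functionals of the bridges are needed.

**Algorithm 1: Two-Seed Parallel Sampler**

*Input:* an initial law $\nu$ and parameters $\kappa,\Gamma,L$.

1. Draw $(x,p)\sim\nu\otimes\gamma$.
2. Draw $S_1,\dots,S_L$ independently with density $\omega(t)=30t^2(1-t)^2$ on $[0,1]$, and put $T=\sum_j(1+S_j)$.
3. Set $h=T/\lceil TL\sqrt\kappa\,\rceil$ and $N=\lceil\Gamma L^3/\sqrt\kappa\,\rceil$, rounding up to integers.
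4. Repeat $T/h$ times:
   - Build $L$ independent drafts from $(x,p)$ in parallel, each by $L$ sweeps starting at $\phi=0$.
   - Test them, and move $(x,p)$ to the endpoint of the first accepted draft, if there is one.
5. Return $x$.

## V. Theoretical Analysis

This section outlines the argument and its consequences. The Appendix contains the formal statements and proofs.

### A. Stability and Accuracy of a Block

A sweep contracts the vector of angles when $h$ is slightly below $1/\sqrt\kappa$. The seeds affect gradients only through the seminorm $|\cdot|_H$, so the dimension does not enter. After $L$ sweeps, each angle has been drawn from almost the correct density. Lemma 1 then shows that the whole draft can be kept as a sample of the sequential chain, except with exponentially small probability (Lemma 5).

The statistic (5) estimates the log-likelihood ratio between the diffusion and that chain. An accepted draft therefore has almost exactly the law of the diffusion (Theorem 1).

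### B. Round and Query Complexity

The diffusion mixes in logarithmic time (Lemma 6). Theorems 2 and 3 give the following bounds, all polylogarithmic in $1/\varepsilon$.

| Condition | Start | Rounds | Queries |
|---|---|---|---|
| (L) | cold | $\tilde O(\sqrt\kappa)$ | $\tilde O(\tau)$ |
| (G) | $\nu\le e^\beta\mu$ | $\tilde O(\sqrt\kappa)$ | $\tilde O(\tau+\kappa\beta)$ |
| (G) | cold | $\tilde O(\sqrt\kappa)$ | $\tilde O(\kappa\tau)$ |
| (G) | cold | $\tilde O(\kappa)$ | $\tilde O(\tau)$ in expectation |

Only the last row depends on $d$, and only logarithmically.

### C. Optimality

Theorem 4 shows that $\Omega(\tau)$ queries are necessary under (L) when $d\ge\tau$. The first row is therefore optimal up to logarithms for every $m\le\tau/\sqrt\kappa$. For larger $m$ it remains optimal provided $\tau\ge C\kappa^{5/2}\log(2\kappa m)$, because $\Omega(\sqrt\kappa)$ rounds are then necessary.

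## VI. Conclusion

A random rotation of two seeds turns subsampled function values into Langevin increments that are both accurate in law and stable under perturbation. With the coupling principle from exact unlearning, this gives a dimension-free sampler that is optimal in work and depth for smooth Lipschitz losses, in the range stated above. We have not shown that both optima can be reached together from a cold start without the Lipschitz condition. The logarithmic factors are not optimized, and we make no claim about practical running time.

## References

[1] W. Yin, Y. Yao, F. Dressler, D. Wang, and Y. Tao, "Efficient exact unlearning for federated zeroth-order optimization," arXiv:2610.35211, 2026.

[2] S. Gopi, Y. T. Lee, and D. Liu, "Private convex optimization via exponential mechanism," COLT, 2022.

[3] S. Grazzi and G. Zanella, "Parallel computations for Metropolis Markov chains with Picard maps," arXiv:2506.09762, 2025.

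[4] F. Pozza and G. Zanella, "Zeroth-order parallel sampling," arXiv:2601.19722, 2026.

[5] C. Andrieu, A. Lee, S. Power, and A. Q. Wang, "Explicit convergence bounds for Metropolis Markov chains," *Ann. Appl. Probab.*, 2024.

[6] F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin, "High-accuracy log-concave sampling with stochastic queries," arXiv:2602.14342, 2026.

[7] F. Pozza and G. Zanella, "On the fundamental limitations of multi-proposal Markov chain Monte Carlo algorithms," *Biometrika*, 2025.

[8] N. Anari, S. Chewi, and T.-D. Vuong, "Fast parallel sampling under isoperimetry," COLT, 2024.

[9] E. Dogariu, "Sharp lower bounds for parallel log-concave sampling," arXiv:2611.15849, 2026.

[10] F. Chen, S. Chewi, J. Lu, and M. S. Zhang, "High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction," arXiv:2609.38710, 2026.

[11] OpenAI, "Subpolynomial query complexity for well-conditioned log-concave sampling," preprint, 2026.

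[12] W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, and Y. Chen, "Subpolynomial-query proximal sampling beyond log-concavity," arXiv:2611.03442, 2026.

[13] Z. Qin et al., "Federated full-parameter tuning of billion-sized language models with communication cost under 18 kilobytes," ICML, 2024.

[14] E. Ullah, T. Mai, A. Rao, R. Rossi, and R. Arora, "Machine unlearning via algorithmic stability," COLT, 2021.

[15] V. Feldman and K. Talwar, "Lossless compression of efficient private local randomizers," ICML, 2021.

[16] I. Murray, R. Adams, and D. MacKay, "Elliptical slice sampling," AISTATS, 2010.

[17] A. Beskos, O. Papaspiliopoulos, G. Roberts, and P. Fearnhead, "Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes," *J. R. Stat. Soc. B*, 2006.

[18] F. Chen, S. Chewi, A. Rakhlin, and M. S. Zhang, "Exact simulation of diffusions and improved algorithms for log-concave sampling," arXiv:2608.05022, 2026.

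[19] Y. Cao, J. Lu, and L. Wang, "On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics," *Arch. Ration. Mech. Anal.*, 2023.

[20] J. Lu, "A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics," preprint, 2026.

[21] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.

[22] J. Diakonikolas and C. Guzmán, "Lower bounds for parallel and randomized convex optimization," COLT, 2019.

[23] L. Zhang, B. Li, K. Thekumparampil, S. Oh, and N. He, "DPZero: Private fine-tuning of language models without backpropagation," ICML, 2024.

[24] R. McCann, "A convexity principle for interacting gases," *Adv. Math.*, 1997.

[25] Y. Chen, S. Chewi, A. Salim, and A. Wibisono, "Improved analysis for a proximal algorithm for sampling," COLT, 2022.

## Appendix: Complete Theoretical Analysis

Below, $C$ and $c$ are positive absolute constants, and $0<\varepsilon\le1/2$. We assume $\Gamma\ge\tau L$ and $L\ge C_0\log(2\Gamma)$ for a large absolute constant $C_0$. A quantity is *negligible* if it is at most $\mathrm{poly}(\Gamma,L)e^{-cL}$ for an absolute polynomial. The parameters of Algorithm 1 satisfy
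$$\frac1{2L\sqrt\kappa}\le h\le\frac1{L\sqrt\kappa},\qquad\eta\Gamma\le L^{-4},\qquad N\ge L .\tag{6}$$

### A. The Two-Seed Increment

We first show that the angle is stable, and then that the increment has the right law.

**Lemma 2 (Stability of the angle).** If $\|\zeta\|_1,\|\zeta'\|_1\le1/3$, then $\lambda_\zeta$ and $\lambda_{\zeta'}$ are probability densities with $\mathrm{TV}(\lambda_\zeta,\lambda_{\zeta'})\le\|\zeta-\zeta'\|_1$. Their quantiles at any common level differ by at most $8\|\zeta-\zeta'\|_1$.

*Proof.* Nonconstant powers of $e^{-\mathrm i\phi}$ integrate to zero, so $\int\lambda_\zeta=1$. Also $|2\pi\lambda_\zeta-1|\le e^{1/3}-1<0.4$. Replacing one factor at a time gives $2\pi|\lambda_\zeta-\lambda_{\zeta'}|\le1.4\|\zeta-\zeta'\|_1$. The total variation, and hence the gap between the distribution functions, is at most $0.7\|\zeta-\zeta'\|_1$. Dividing by the density lower bound $0.6/(2\pi)$ gives the last claim. ∎

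**Lemma 3 (Law of the increment).** If $|a_\iota|\le L^{-3/2}$ for all $\iota$, the law of $w$ in Section IV-A is within negligible total variation of $\mathcal N(\bar a,I)$.

*Proof.* First omit the truncation and the projections, so that $\lambda_\zeta$ may be signed. Given the indices, $|\zeta_j|$ is distributed as $|a_{\iota_j}|\chi$, where $\Pr(\chi>t)=e^{-t^2/2}$ and $\mathbb E\chi^{2n}\le(2n)^n$. Hölder's inequality and $n!\ge(n/e)^n$ give
$$\mathbb E\prod_{j\le n}(1+|\zeta_j|)^2\le\mathbb E\,(2+4n/L^3)^n\le C .\tag{7}$$
This justifies Fubini's theorem below.

For fixed $z,z',\phi$, we have $\zeta_je^{-\mathrm i\phi}=\langle a_{\iota_j},w\rangle+\mathrm i\langle a_{\iota_j},w'\rangle$. Averaging over $n$ and the indices turns the product in (4) into $\exp(\langle\bar a,w\rangle+\mathrm i\langle\bar a,w'\rangle)$. For fixed $\phi$, the pair $(w,w')$ has law $\gamma\otimes\gamma$. So for measurable $F:\mathbb R^d\to[0,1]$,
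$$\mathbb E\int_0^{2\pi}F(w)\lambda_\zeta(\phi)\,d\phi=\mathbb E\bigl[F(z)e^{\langle\bar a,z\rangle}\bigr]\,\mathbb E\cos\langle\bar a,z'\rangle=\mathbb E\,F(z+\bar a).$$

Truncation or projection occurs with probability at most $\Pr(n>L)+Le^{-L/18}$. By (7) and Cauchy–Schwarz, it changes the left side negligibly, uniformly in $F$. ∎

### B. Stability and Accuracy of One Block

Fix the initial state of a block. Put $g(t)=\nabla f(x_t)$ and $q_\iota(t)=p_t^\top\nabla^2f_\iota(x_t)p_t$, so that $|\dot g_\iota|^2\le\kappa q_\iota$. Let $\mathbb P$ and $\mathbb Q$ be the laws of $Y$ on $[0,h]$ with unit Brownian noise and drifts $-g(t)$ and $-g(\lfloor t\rfloor)$, respectively.

Call $(x,p)$ *good* if $|x|_H^2\le\kappa\Gamma$ and one of the following holds:

- **(a)** $|\nabla f(x)|^2\le\Gamma$ and $|p|_H^2\le\Gamma$. In this case put $v=0$.
- **(b)** Condition (L) holds, and $|p-v|_H^2\le\Gamma$ for some $v$ with $|v|^2\le\Gamma$.

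**Lemma 4 (Regular paths).** From a good state, outside an event negligible under both $\mathbb P$ and $\mathbb Q$, the following hold for all $\iota$ and $t\le h$:
$$|g_\iota(t)|\le C\sqrt\Gamma,\quad q_\iota(t)\le C\kappa\Gamma,\quad\int_0^hq_\iota\le C\Gamma,\quad|Y_{\lceil t\rceil}-Y_t|_H\le1 .\tag{8}$$

*Proof.* By Doob's inequality and Gaussian concentration, the $H$-oscillation of $B$ on an interval of length $u$ is at most $C\sqrt{u(\tau+\kappa L)}\le C\sqrt{u\Gamma}$, except with probability $e^{-L}$. Assume this on $[0,h]$ and on every step.

Let $D=\sup_t|p_t-p_0|_H$. Then $|p_t|_H\le2\sqrt{\kappa\Gamma}+D$ and $|x_t|_H\le3\sqrt{\kappa\Gamma}+D$. Also $|g(t)|\le2\sqrt\Gamma+D$, by (1) in case (a) and by (L) in case (b). Integrating (2) under either law gives
$$D\le(6\sqrt\Gamma+3D)/L+C\sqrt{h\Gamma},$$
so $D\le C\sqrt\Gamma$. With (G), this proves the first two bounds.

For $A\succeq0$ we have $p^\top Ap\le2p^\top Av+(p-v)^\top A(p-v)$. Therefore
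$$\int_0^hq_\iota\le2\langle g_\iota(h)-g_\iota(0),v\rangle+h\sup_t|p_t-v|_H^2\le C\Gamma .$$
Finally, $|Y_{\lceil t\rceil}-Y_t|_H\le C\eta\sqrt{\kappa\Gamma}+C\sqrt{\eta\Gamma}\le1$ by (6). ∎

**Lemma 5 (TV stability of a draft).** From a good state, the law of a draft after $L$ sweeps is within negligible total variation of $\mathbb Q$.

*Proof.* Let $Z$ be the $d\times2N$ matrix of seeds. Chevet's inequality gives $\mathbb E\|H^{1/2}Z\|\le\sqrt\tau+\sqrt{2\kappa N}$. By Gaussian concentration and (6), except with probability $e^{-N/2}$,
$$\sqrt\eta\,\|H^{1/2}Z\|\le\sqrt{\eta\tau}+3\sqrt{\kappa h}\le4\sqrt{\kappa h}.$$

Let $b''+b'/2+b=0$ with $b(0)=0$ and $b'(0)=1$. Since $b^2+b'^2$ is nonincreasing, $|b'|\le1$. Two solutions of (2) from the same state satisfy $x_t-x_t'=\int_0^tb'(t-u)(Y_u-Y_u')\,du$. For angle vectors $\phi,\phi'$, the bridges cancel, and $Y_u-Y'_u$ equals $\sqrt\eta\,Z$ applied to a vector of norm at most $|\phi-\phi'|$. Hence, for all angle vectors,
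$$\sup_t|x_t-x_t'|_H\le4h\sqrt{\kappa h}\,|\phi-\phi'| .\tag{9}$$

Let $\mathcal F_k$ be generated by the randomness of steps $1,\dots,k$, and let $\phi^r$ be the result of sweep $r$. By induction on $r$, the angle $\phi^r_k$ is $\mathcal F_k$-measurable. So every sweep's position at time $(k-1)\eta$ is $\mathcal F_{k-1}$-measurable, and differences of gradients at these positions are independent of $(z_k,z_k')$.

Write $\zeta_k(\phi)$ for the projected values (3), computed with exact derivatives along the path of $\phi$. Use the tail of $\chi$ at $\sqrt{2L}$, a union bound, (1) and (9). Outside a negligible event, for all $k$ and $1\le r\le L$,
$$\|\zeta_k(\phi^r)-\zeta_k(\phi^{r-1})\|_1\le L\sqrt{2L\eta\kappa}\cdot4h\sqrt{\kappa h}\,|\phi^r-\phi^{r-1}| .\tag{10}$$
Apply Lemma 2 and sum squares over $k$. Up to a negligible finite-difference error,
$$|\phi^{r+1}-\phi^r|\le46L^{3/2}\kappa h^2\,|\phi^r-\phi^{r-1}|\le\tfrac12|\phi^r-\phi^{r-1}| .$$
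Since $|\phi^1-\phi^0|\le2\pi\sqrt N$, both sides of (10) are negligible at $r=L$.

Now compare the draft with the sequential process that applies Section IV-A at each step, using exact derivatives at its current position. Condition on $\mathcal F_{k-1}$ and on the seeds and indices of step $k$. The angle $\phi_k^L$ has density (4) with the finite-difference version of $\zeta_k(\phi^{L-1})$. On the same history, the sequential process uses $\zeta_k(\phi^L)$. By Lemma 2, the expected distance between these densities is negligible. Lemma 1 gives the same conclusion for the two path laws.

Finally, compare the sequential process with $\mathbb Q$, taking the expectations in Lemma 1 under $\mathbb Q$. A step of $\mathbb Q$ consists of an increment $\sqrt\eta\,\mathcal N(-\sqrt\eta\,g,I)$ and an independent Brownian bridge. Under (8) we have $|a_\iota|\le CL^{-2}\le L^{-3/2}$, so Lemmas 3 and 4 finish the proof. ∎

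It remains to show that the test converts $\mathbb Q$ into $\mathbb P$.

**Theorem 1 (One block).** From a good state, the output of one block is within negligible total variation of $P_h((x,p),\cdot)$. From any state, a block uses $L+1$ rounds and $O(L^3N)$ queries.

*Proof.* Each of the $L$ drafts uses $O(LN)$ queries in each sweep and in its test. This gives the cost.

*The likelihood ratio.* Put $e_t=g(t)-g(\lfloor t\rfloor)$. Both drifts are Lipschitz functionals of the past of $Y$, so Girsanov's theorem gives
$$\Lambda:=\log\frac{d\mathbb P}{d\mathbb Q}=-\int_0^h\langle e_t,dY_t\rangle-\frac12\int_0^h\langle e_t,g(t)+g(\lfloor t\rfloor)\rangle\,dt .$$
Under either law, $\Lambda=-\int\langle e,dB\rangle\pm\frac12\int|e|^2$. On the event (8),
$$\int|e|^2\le\eta^2\int|\dot g|^2\le C\eta^2\kappa\Gamma\le CL^{-8}.$$
The exponential martingale inequality gives $|\Lambda|\le1/4$ outside an event negligible under both laws.

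*The mean of $\xi$.* Let $\tilde e_t=s^{-1}\int_{t^-}^te_u\,du$. This process is adapted, vanishes at the start of each step, and has derivative $(g(t)-g(t^-))/s$. Integration by parts on each step shows that
$$\mathbb E[\xi\mid Y]=\Lambda-\int_0^h\langle\tilde e_t-e_t,dY_t\rangle .$$
On (8), $|\tilde e_t-e_t|\le Cs\kappa\sqrt\Gamma$. Bound the drift part of the last integral directly and its Brownian part by the same martingale inequality. Then $\mathbb E[\xi\mid Y]-\Lambda$ is negligible, again outside an event negligible under both laws. Fix a path outside all these exceptional events.

*Concentration.* Define
$$r_\iota(t)=\frac1s\int_{t^-}^t\sqrt{q_\iota}+\frac1\eta\int_{\lfloor t\rfloor}^t\sqrt{q_\iota}.$$
By (8) and Cauchy–Schwarz, $r_\iota\le C\Gamma$ and $\int_0^hr_\iota^2\le C\Gamma$. Since $|\langle\dot g_\iota,y\rangle|\le\sqrt{q_\iota}\,|y|_H$, the first term of (5) is at most $hr_\iota(t)$ in absolute value. Given $t,\iota,\iota'$, the second term is $-h/2$ times a product of two centered Gaussians. Their standard deviations multiply to at most $C\eta\sqrt{\kappa\Gamma}\,r_\iota(t)\le r_\iota(t)$. It follows that
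$$\mathbb E\bigl[|\xi|^k\mid Y\bigr]\le k!\,(Ch\Gamma)^{k-1}\qquad(k\ge2).$$
We have $N\ge h\Gamma L^4$. By Bernstein's inequality, the average of $N$ copies deviates from its mean by $u$ with probability at most $2\exp(-cL^4\min\{u,u^2\})$. Clipping to $[-1,1]$ thus changes its mean negligibly. So do the finite differences, because $e^{-2L}/s=e^{-L}$. Hence $\mathbb E[W\mid Y]-\Lambda$ is negligible.

*Acceptance.* Without truncation, the test accepts with probability $\exp(\mathbb E[W\mid Y]-1)$. Truncation changes this by at most $\Pr(\mathrm{Poisson}(2)>L)$. By Lemma 5, the sub-probability law of an accepted draft therefore differs from $e^{\Lambda-1}\mathbb Q=e^{-1}\mathbb P$ by negligible total mass. All $L$ drafts fail with negligible probability, and the first accepted one has law negligibly far from $\mathbb P$. ∎

### C. Mixing of the Diffusion

The next lemma is a version of the accelerated entropy decay of [20]. A random running time lets us use a single transport map.

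**Lemma 6 (Entropy contraction).** Let $\mathsf K=\int_0^1\omega(t)P_{1+t}\,dt$. Then $\mathrm{KL}(\rho\mathsf K\|\Pi)\le(1-c)\,\mathrm{KL}(\rho\|\Pi)$ for every law $\rho$.

*Proof.* Let $\rho_t=\rho P_t$ and $\mathcal H_t=\mathrm{KL}(\rho_t\|\Pi)$. We may assume $\mathcal H_0<\infty$, which gives finite second moments. Put $J(\rho)=\mathrm{KL}(\rho\|\rho^x\otimes\gamma)$, where $\rho^x$ is the position marginal. Then $\mathrm{KL}(\rho\|\Pi)=\mathrm{KL}(\rho^x\|\mu)+J(\rho)$. The usual dissipation inequality reads
$$D:=\int_0^1J(\rho_t)\,dt\le\mathcal H_0-\mathcal H_1 .$$
To obtain it without regularity assumptions, alternate the Hamiltonian flow with Ornstein–Uhlenbeck steps in $p$, each of length $\delta$. The former preserves relative entropy. The latter fixes $\rho^x$ and multiplies $J$ by at most $e^{-\delta}$. The scheme converges weakly as $\delta\to0$, and lower semicontinuity and Fatou's lemma give the inequality.

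Let $\bar\rho=\int\omega(t)\rho_t\,dt$, with expectation $\bar{\mathbb E}$. Convexity gives $J(\bar\rho)\le2D$. Let $\Phi$ be smooth and strongly convex with bounded Hessian, and put $\psi(x)=x-\nabla\Phi(x)$. Itô's formula for $\omega(t)\langle p_t,\psi(x_t)\rangle$ yields
$$\bar{\mathbb E}\langle\nabla V,\psi\rangle=\int_0^1(\omega'-\omega/2)\,\mathbb E\langle p_t,\psi(x_t)\rangle\,dt+\bar{\mathbb E}\,p^\top(I-\nabla^2\Phi)p .$$

We have $\mathbb E|\mathbb E[p_t\mid x_t]|^2\le2J(\rho_t)$ and $|\omega'-\omega/2|\le C\sqrt\omega$. So the integral is at most $\frac12\bar{\mathbb E}|\psi|^2+CD$. For $A\succ0$ we have $\mathbb E_\gamma e^{p^\top(I-A)p/2}=(\det A)^{-1/2}$. The Donsker–Varadhan inequality, applied given $x$, thus bounds the last term by $2J(\bar\rho)-\bar{\mathbb E}\log\det\nabla^2\Phi$. Since $V$ is 1-strongly convex,
$$\bar{\mathbb E}\bigl[V(x)-V(\nabla\Phi(x))+\log\det\nabla^2\Phi(x)\bigr]\le CD .\tag{11}$$

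Let $\Phi_0$ be a convex, $R$-Lipschitz Brenier potential transporting $\bar\rho^x$ to $\mu$ conditioned on the ball $\mathcal B_R$. Apply (11) to a mollification of $\Phi_0$ plus $\delta|x|^2/2$. As the mollifier shrinks, its gradient converges boundedly almost everywhere, and its Hessian converges almost everywhere to the Alexandrov Hessian. The log-determinant in (11) is at least $d\log\delta$, so Fatou's lemma applies. Dropping $\delta I$ from the determinant and letting $\delta\to0$ gives (11) for $\Phi_0$.

The Monge–Ampère equation $\bar\rho^x=\mu(\nabla\Phi_0)\det\nabla^2\Phi_0/\mu(\mathcal B_R)$ holds $\bar\rho^x$-almost everywhere [24]. So the left side of (11) equals $\mathrm{KL}(\bar\rho^x\|\mu)+\log\mu(\mathcal B_R)$. Letting $R\to\infty$ and adding $J(\bar\rho)$ gives $\mathrm{KL}(\bar\rho\|\Pi)\le C(\mathcal H_0-\mathcal H_1)$.

Finally, $\rho\mathsf K=\bar\rho P_1=\int\omega(t)\rho_1P_t\,dt$. By data processing, its relative entropy is at most $\min\{C(\mathcal H_0-\mathcal H_1),\mathcal H_1\}\le\frac C{C+1}\mathcal H_0$. ∎

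### D. Round and Query Complexity

Condition on $T$ and apply Lemma 1 to the blocks, taking expectations along the true diffusion. Theorem 1, Lemma 6 and Pinsker's inequality bound the error of Algorithm 1 by
$$\sqrt{(1-c)^L\,\mathrm{KL}(\nu\|\mu)}+CL^2\sqrt\kappa\,\sup_t\Pr\bigl((x_t,p_t)\text{ is not good}\bigr)+\text{negligible}.\tag{12}$$
There are $O(L^2\sqrt\kappa)$ blocks, so the algorithm uses $O(\sqrt\kappa L^3)$ rounds and $O(\Gamma L^8)$ queries. Only the choice of $\Gamma$ remains.

**Theorem 2 (Lipschitz losses).** Assume (L). With $\nu=\gamma$, $L=\Theta(\log(2\tau/\varepsilon))$ and $\Gamma=C\tau L$, Algorithm 1 has total variation error at most $\varepsilon$. It uses $O(\sqrt\kappa L^3)$ rounds and $O(\tau L^9)$ queries.

*Proof.* Gaussian concentration gives $\mathrm{KL}(\gamma\|\mu)=\mathbb E_\gamma f+\log\mathbb E_\gamma e^{-f}\le\tau/2$. By linearity, $(x_t,p_t)$ is the sum of two solutions of (2). The first starts at $(x_0,p_0)$, is driven by $B$, and has law $\gamma\otimes\gamma$. Each of its two components has $H$-seminorm at most $\sqrt\tau+\sqrt{2\kappa L}$, except with probability $e^{-L}$. The second is a damped oscillator started at rest with forcing at most $\sqrt\tau$, so its Euclidean norm is at most $C\sqrt\tau$. The state is therefore good of type (b), except with probability $2e^{-L}$. Apply (12). ∎

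Without (L), we control the gradient through the tails of $\mu$.

**Theorem 3 (General smooth losses).** Under (G), total variation error $\varepsilon$ can be reached with each of the following costs:

1. $\tilde O(\sqrt\kappa)$ rounds and $\tilde O(\tau+\kappa\beta)$ queries, given a sample from $\nu\le e^\beta\mu$ with $\beta$ known.
2. $\tilde O(\sqrt\kappa)$ rounds and $\tilde O(\kappa\tau)$ queries.
3. $\tilde O(\kappa)$ rounds and $\tilde O(\tau)$ expected queries.

Here $\tilde O$ hides powers of $\log(2\tau/\varepsilon)$, of $\log(2+\beta)$ in part 1, and of $\log(2d)$ in part 3.

*Proof.* Let $x^*$ minimize $V$. Then $\nabla f(x^*)=-x^*$ and $|x^*|^2\le2\tau$. Put $\bar f(x)=V(x)-V(x^*)-\frac12|x-x^*|^2$. This function is convex, has the Hessian of $f$, and has minimum zero at $x^*$. Also $\nabla\bar f=\nabla f+x^*$ and $\bar f(0)\le\tau$. Let $\theta=1/(2\kappa)$.

*Part 1.* The map $S(x)=x-\theta\nabla\bar f(x)$ is a diffeomorphism with Jacobian determinant at least $e^{-2\theta\tau}$. We have $\langle\nabla V,\nabla\bar f\rangle\ge|\nabla\bar f|^2$, and $V$ is $2\kappa$-smooth. Thus $V(x)-V(S(x))\ge\frac\theta2|\nabla\bar f(x)|^2$. A change of variables gives
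$$\mathbb E_\mu\exp\bigl(|\nabla\bar f|^2/(4\kappa)\bigr)\le e^{\tau/\kappa}.$$
So $|\nabla f|^2\le C(\tau+\kappa u)$ outside a set of $\mu$-measure $e^{-u}$, and $|\mathbb E_\mu x|=|\mathbb E_\mu\nabla f|\le4\sqrt\tau$.

By strong log-concavity, each of $|x-\mathbb E_\mu x|_H$ and $|p|_H$ is at most $\sqrt\tau+\sqrt{2\kappa u}$ outside $\Pi$-measure $e^{-u}$. The law of the diffusion stays below $e^\beta\Pi$. Take $u=\beta+L$ and $\Gamma=C(\tau L+\kappa\beta)$. The state is then good of type (a), except with probability $3e^{-L}$. Since $\mathrm{KL}(\nu\|\mu)\le\beta$, (12) proves the claim.

*Part 2.* Strong convexity gives $\mathbb E_\gamma e^{-f}\le e^{-V(x^*)}$. Therefore
$$\log\frac{d\gamma}{d\mu}(x)\le\tau+\langle\nabla f(0),x\rangle+\tfrac12|x|_H^2 .$$
Smoothness gives $|\nabla f(0)|^2\le4\kappa\tau$. Outside a set of $\gamma$-measure $\varepsilon/2$, the right side is thus $O(\tau\log(2/\varepsilon))$. Hence $\gamma$ is within $\varepsilon/2$ of a law to which part 1 applies with $\beta=O(\tau\log(2/\varepsilon))$.

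*Part 3.* Start at $x_0=0$. For $k\ge1$, draw $z_k\sim\gamma$ and set
$$o_k=(1-\theta)x_{k-1}+\sqrt{\theta(1-\theta)}\,z_k,\qquad x_k=o_k+\sqrt\theta\,w_k,$$
where $w_k$ has law proportional to $e^{-f(o_k+\sqrt\theta w)}\gamma(dw)$.

This is the proximal sampler with step $\theta/(1-\theta)$. For a 1-strongly log-concave target, each step contracts $W_2$ by the factor $1-\theta$ [25, Theorem 1]. Initially $W_2\le|x^*|+\sqrt d$, and one further step gives $\mathrm{TV}\le W_2/\sqrt\theta$. So $K=O(\kappa\log(2d\tau/\varepsilon))$ ideal steps give error $\varepsilon/2$.

We next bound the gradients along this ideal chain. Put $\bar o_k=o_k+\theta x^*$. Convexity and Assumption 1 give $\mathbb E\bar f(\bar o_k)\le\mathbb E\bar f(x_{k-1})+\theta\tau/2$. Given $o_k$, the law of $x_k$ minimizes $\rho\mapsto\mathbb E_\rho\bar f+\mathrm{KL}(\rho\|\mathcal N(\bar o_k,\theta I))$. Comparing it with $\mathcal N(\bar o_k-\theta\nabla\bar f(\bar o_k),\theta I)$ yields
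$$\mathbb E[\bar f(x_k)\mid o_k]\le\bar f(\bar o_k)-\tfrac\theta4|\nabla\bar f(\bar o_k)|^2+\theta\tau/2 .$$
Telescope, and use $|\nabla f(o_k)|\le|\nabla\bar f(\bar o_k)|+2|x^*|$, to obtain
$$\theta\sum_{k\le K}\mathbb E|\nabla f(o_k)|^2\le C(\tau+K\theta\tau).\tag{13}$$

To implement step $k$, compute $O(\log(K/\varepsilon))$ Gaussian directional derivatives of $f_1$ at $o_k$. Let $G_k^2$ be one plus four times their mean square. Then $G_k^2\ge|\nabla f_1(o_k)|^2$, except with probability $\varepsilon^2/(8K)$. In that case the law of $w_k$ satisfies Assumption 1 and (G) with parameters $1$ and $\tau_k=1+\theta(4\tau+G_k^2)$. Sample it by part 2 to accuracy $\varepsilon^2/(8K)$.

By (13), the ideal chain has $\mathbb E\sum_k\tau_k\le A:=C(K+\tau+K\theta\tau)=\tilde O(\tau)$. Stop if the running sum would exceed $4A/\varepsilon$. This adds at most $\varepsilon/4$ to the error. It also ensures that step $k$ takes $\tilde O(1)$ rounds and $\tilde O(\tau_k)$ queries. By Lemma 1, the stopped ideal and implemented chains agree except with probability $\varepsilon^2/4$. The total error is thus at most $\varepsilon$, and the implemented chain has $\mathbb E\sum_k\tau_k\le2A$. ∎

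Taking $H=\kappa I$ and $\tau=\kappa d$ covers every $C^2$ potential with condition number $\kappa$ and known minimizer. Part 3 then gives $\tilde O(\kappa d/m)$ expected rounds for all $m\le d$, compared with $m=O(\sqrt d)$ in [3].

### E. Lower Bounds

**Theorem 4 (Work and depth).** Let $d\ge\tau\ge C$. Suppose a randomized algorithm has total variation error at most $1/5$ on every instance with $M=1$ that satisfies Assumption 1 and (L).

1. It makes $\Omega(\tau)$ queries in the worst case.
2. If it makes at most $m$ queries per round and $\tau\ge C\kappa^{5/2}\log(2\kappa m)$, it takes $\Omega(\sqrt\kappa)$ rounds in the worst case.

By Markov's inequality, the same bounds hold for expected costs at error $1/10$.

*Proof.* In both parts $f$ depends only on an initial set of coordinates. We project all queries and the output onto them.

*Part 1.* Let $k=\lfloor\tau/2\rfloor$, $u\sim\mathcal N(0,I_k)$ and $f(x)=-\langle u,x\rangle$. This instance is valid with probability at least $0.99$. Treat the output $y$ as one more query after the $Q$ actual ones. The coordinates of $u$ along the successively orthonormalized queries are independent standard Gaussians. Hence $\mathbb E\langle u,y/|y|\rangle^2\le Q+1$.

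A true sample $y\sim\mathcal N(u,I_k)$ has $\langle u,y/|y|\rangle^2\ge k/4$ with probability at least $0.99$. The output satisfies this with probability at least $0.78$, so $Q+1\ge k/6$.

*Part 2.* Put $k=\lfloor\sqrt{\kappa/5120}\rfloor$. By part 1 at least one round is needed, so we may assume $k\ge2$. Let $n=\lfloor\tau/\kappa\rfloor$ and $\delta=1/(8k^{3/2})$. Draw independent uniform unit vectors $v_1,\dots,v_k\in\mathbb R^n$, and define
$$F_j(x)=\max\Bigl\{2|x|-4,\ \max_{i\le j}\bigl(\langle v_i,x\rangle-i\delta\bigr)\Bigr\}.$$
Let $\tilde F_j$ be the Moreau envelope of $F_j$ with parameter $\delta/40$, mollified at radius $\delta/20$. It is smooth, convex and 2-Lipschitz, with Hessian at most $(40/\delta)I$. It is within $\delta$ of $F_j$, and its value at $x$ depends only on $F_j$ within distance $\delta/10$ of $x$.

Set $R^2=10n$ and $f(Rx)=16\sqrt k\,R^2\tilde F_k(x)$. Then $\nabla^2f\preceq5120k^2I_n\preceq\kappa I_n$ and $|\nabla f|^2\le10240kn\le\tau$, so the instance is valid. We describe points in the rescaled variable $x$.

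Suppose the algorithm stops within $k-1$ rounds. Consider the run in which round $j$ is answered using $\tilde F_j$, and treat the output as a query in round $k$. The queries of round $j$ are independent of $v_j,\dots,v_k$. Since $n\ge Ck^3\log(2km)$, spherical concentration shows that the following both hold with probability at least $0.9$:

- Every query $x$ of round $j$ with $|x|\le5$ has $|\langle v_i,x\rangle|\le\delta/4$ for all $i\ge j$.
- $|\langle v_i,v_j\rangle|\le1/(2k)$ for all $i\ne j$.

Work on this event. Near a round-$j$ query with $|x|\le5$, piece $j$ dominates all later pieces. Near a query with $|x|>5$, the term $2|x|-4$ dominates. The modified run therefore equals the real one. Its output $y$ has $\tilde F_k(y)\ge-3k\delta$, and so $V(Ry)\ge-6R^2$.

The point $\bar x=-k^{-1/2}\sum_iv_i$ has $|\bar x|^2\le3/2$ and $\tilde F_k(\bar x)\le-1/(2\sqrt k)$. Hence $V(R\bar x)\le-7R^2$, and the output has $V-\min V\ge10n$.

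Convexity and integration by parts give $\mathbb E_\mu[V-\min V]\le\mathbb E_\mu\langle\nabla V,x-x^*\rangle=n$. A true sample thus has $V-\min V\ge10n$ with probability at most $0.1$. The output does so with probability at least $0.9$, which contradicts the error bound $1/5$. ∎

**Corollary 1 (Round complexity).** Under Assumption 1 and (L), if $d\ge\tau\ge C\kappa^{5/2}\log(2\kappa m)$ and $\varepsilon\le1/5$, the optimal number of rounds on $m$ processors is
$$\tilde\Theta\bigl(\sqrt\kappa+\tau/m\bigr),$$
where $\tilde\Theta$ hides only powers of $\log(2\tau/\varepsilon)$.

*Proof.* Theorem 2 gives the upper bound, and the two parts of Theorem 4 give the lower bound. ∎
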